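# A short convergence proof for the modified Dai–Liao conjugate gradient method AZHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the global convergence theorem of Alhawarat, Masmali, Jaradat, Sabra and Ismail for their AZHS conjugate gradient method on general functions. A single inequality, $V_k\le qV_{k-1}+C$ with $q<1$, for a weighted length of the search direction replaces the three-stage argument of Gilbert and Nocedal. The original theorem is conditional, with Property(\*) among its hypotheses, and we prove it under fewer hypotheses. A quadratic example shows that the unconditional version of the claim is false. As an application, we show that Property(\*) can be exchanged for an explicit bound involving the line search constant.

## 1- Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$, and write $g_k=g(x_k)$. A conjugate gradient (CG) method for minimizing $f$ has the form

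$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=1,2,\dots,\tag{1}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2).\tag{2}$$

Put $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $u_k=d_k/\|d_k\|$. Given $0<\delta<\frac12$ and $\delta<\sigma<1$, the strong Wolfe–Powell (SWP) line search accepts any $\alpha_k>0$ with

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{3}$$

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{4}$$

The parameters of Hestenes and Stiefel [2] and of Dai and Liao [3] are

$$\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{DL}=\beta_k^{HS}-t\,\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}.$$

Powell [4] showed that methods of this type can fail on non-convex functions. Gilbert and Nocedal [5] proved $\liminf\|g_k\|=0$ under sufficient descent when $\beta_k$ is nonnegative and has Property(\*), meaning that it is bounded and is small after a short step. Their proof by contradiction has three stages:

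1. The normalized directions satisfy $\sum\|u_{k+1}-u_k\|^2<\infty$.
2. There are arbitrarily late blocks of iterations, of any given length, in which most steps are long.
3. Such a block would carry the iterates out of the level set.

Dai and Liao [3] adapted this scheme to their method. Hager and Zhang [6, Theorem 3.2] gave the most direct version we know. They keep the first stage, use it to bound the path length over each block, and then estimate products over blocks to conclude that $\{d_k\}$ is bounded.

Alhawarat et al. [1] introduced a Dai–Liao type parameter $\beta_k^{AZHS}$. Their main result, [1, Theorem 3.6], asserts convergence for general functions provided three preceding lemmas hold, and refers to [5] for the proof.

Like Hager and Zhang, we prove that $\{d_k\}$ is bounded. We do so by a one-step estimate, which needs no summability of direction changes, no blocks and no counting of steps. Exponential weights are familiar from Gronwall-type estimates, but we have not seen the weight below used for CG methods.

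Section 3 contains the whole proof and relies on no outside result. Sections 4 and 5 examine the hypotheses of the theorem.

## 2- The CG formula and the motivation of the proof

The two branches of the formula in [1] can be written together as

$$\beta_k^{AZHS}=\frac{N_k-\mu_k\,g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}},\tag{5}$$

where

$$\mu_k=\frac{\|s_{k-1}\|}{\|y_{k-1}\|},\qquad N_k=\max\{\|g_k\|^2-\mu_k|g_k^Tg_{k-1}|,\ 0\}.$$

In [1, Eq. (11)], the vector $d_{k-1}=s_{k-1}/\alpha_{k-1}$ in the numerator is printed as $s_{k-1}/\alpha_k$. The step $\alpha_k$ is not yet known when $d_k$ is formed, and the proofs of Theorem 3.3 and Lemmas 3.5 and 3.6 there use $\alpha_{k-1}$, as we do. Section 3 is valid for both readings, because they differ by a positive factor in a term of which only the sign is used.

**Algorithm 1** [1]

**Step 1.** Choose $x_1$ and put $k=1$.

**Step 2.** Stop if $g_k=0$.

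**Step 3.** Form $d_k$ from (2) with $\beta_k=\beta_k^{AZHS}$.

**Step 4.** Find $\alpha_k$ satisfying (3) and (4), apply (1), increase $k$ by one, and return to Step 2.

We assume throughout that the algorithm does not stop.

Under Property(\*), the old direction is damped after a short step and can be amplified only after a long one. A long step advances $x$ along $d$, and a bounded set leaves limited room for such advances. We therefore discount $\|d\|$ exponentially by the position of $x$ along $d$. In this measure every step, short or long, damps the old direction.

## 3- Convergence analysis of $\beta_k^{AZHS}$

**Assumption 1**

**A.** The level set $\Phi=\{x: f(x)\le f(x_1)\}$ is bounded.

**B.** The gradient is Lipschitz continuous with constant $L$ on a neighbourhood of $\Phi$.

Thus $\Phi$ is compact, $f$ is bounded below, and $\|g\|\le\bar\gamma$ on $\Phi$ for some $\bar\gamma$.

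Write $a_k=-g_k^Td_k$. We begin with sufficient descent, which [1, Theorem 3.1] obtains for $\sigma<\frac12$.

**Theorem 3.1.** For every $\sigma<1$, Algorithm 1 satisfies $a_k\ge\frac12\|g_k\|^2$ for all $k$.

**Proof.** This is clear for $k=1$. Suppose $a_{k-1}>0$ and put $\rho_k=g_k^Td_{k-1}/a_{k-1}$. Then $|\rho_k|\le\sigma$ by (4), so $d_{k-1}^Ty_{k-1}=(1+\rho_k)a_{k-1}>0$ and (5) is well defined. Equations (5) and (2) give

$$(1+\rho_k)\beta_k=\frac{N_k}{a_{k-1}}-\mu_k\rho_k,\qquad a_k=\|g_k\|^2-\beta_k\rho_ka_{k-1}.\tag{6}$$

Since $0\le N_k\le\|g_k\|^2$ and $\rho_k/(1+\rho_k)<\frac12$,

$$a_k\ge\|g_k\|^2-\frac{\rho_k}{1+\rho_k}N_k\ge\tfrac12\|g_k\|^2.\qquad\blacksquare$$

In particular, $f(x_k)$ decreases and all iterates lie in $\Phi$. Convergence fails exactly when, for some $\gamma$,

$$0<\gamma\le\|g_k\|\le\bar\gamma\quad\text{for all }k.\tag{7}$$

The next lemma is the standard estimate behind Zoutendijk's condition [7].

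**Lemma 3.1.** If Assumption 1 and (7) hold, then $\|d_k\|\to\infty$.

**Proof.** By (4), $(1-\sigma)a_k\le d_k^Ty_k\le L\alpha_k\|d_k\|^2$. Hence (3) and Theorem 3.1 give

$$f(x_k)-f(x_{k+1})\ge\delta\alpha_ka_k\ge\frac{\delta(1-\sigma)\gamma^4}{4L\|d_k\|^2}.$$

The left side tends to zero. $\blacksquare$

The following lemma replaces all three stages of [5]. It involves neither $f$ nor the line search.

**Lemma 3.2.** Let $\{x_k\}$ and $\{p_k\}$ be bounded sequences in $\mathbb R^n$. Let $d_k=p_k+\beta_kd_{k-1}$ be nonzero vectors such that each $s_k=x_{k+1}-x_k$ is a positive multiple of $d_k$. Suppose there are $b,\lambda>0$ and $q\in(0,1)$ such that, for all large $k$,

$$0\le\beta_k\le b,\qquad\text{and}\qquad\beta_k\le q\ \text{ if }\ \|s_{k-1}\|\le\lambda.$$

Then $\{d_k\}$ is bounded.

**Proof.** Let $B=\sup\|x_k\|$. Choose $K>0$ with $be^{-K\lambda}\le q$, so that $\beta_ke^{-K\|s_{k-1}\|}\le q$ for all large $k$. Define

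$$V(x,d)=\|d\|\exp\Big(-K\,\frac{x^Td}{\|d\|}\Big),\qquad V(x,0)=0.$$

As a function of $d$, this is continuous and positively homogeneous. For $d\ne0$ and $u=d/\|d\|$, its gradient is $e^{-Kx^Tu}\big(u-K(I-uu^T)x\big)$. So for $\|x\|\le B$ it is Lipschitz in $d$ with constant $M=(1+KB)e^{KB}$.

Since $s_{k-1}^Td_{k-1}/\|d_{k-1}\|=\|s_{k-1}\|$, for all large $k$ we have

$$\begin{aligned}V(x_k,d_k)&\le V(x_k,\beta_kd_{k-1})+M\|p_k\|\\&=\beta_ke^{-K\|s_{k-1}\|}\,V(x_{k-1},d_{k-1})+M\|p_k\|\\&\le q\,V(x_{k-1},d_{k-1})+M\sup_j\|p_j\|.\end{aligned}\tag{8}$$

Thus $V(x_k,d_k)$ is bounded, and $\|d_k\|\le e^{KB}V(x_k,d_k)$. $\blacksquare$

### 3.1 Global convergence with the SWP line search for general functions

**Property(\*)** [5]. If (7) holds, there are constants $b>1$ and $\lambda>0$ such that, for all $k\geq 2$, we have $|\beta_k|\le b$, and $|\beta_k|\le\frac1{2b}$ whenever $\|s_{k-1}\|\le\lambda$.

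Theorem 3.6 of [1] takes Lemmas 3.5–3.7 of that paper as hypotheses. For a run satisfying (7), they supply, respectively:

- Property(\*);
- the bound $\sum\|u_{k+1}-u_k\|^2<\infty$, stated under the premise $\beta_k\ge0$;
- a count of long steps.

The theorem below keeps the first hypothesis and drops the third. From the second it needs either the premise or a weak form of the conclusion. It therefore contains [1, Theorem 3.6].

**Theorem 3.2.** Let Assumption 1 hold, and consider a run of Algorithm 1 with Property(\*). Suppose that, if (7) holds, then either $\beta_k\ge0$ for all large $k$ or $\|u_k-u_{k-1}\|\to0$. Then

$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof.** Otherwise (7) holds, and $\|d_k\|\to\infty$ by Lemma 3.1. If $\|u_k-u_{k-1}\|\to0$, then for large $k$ both $u_k^Td_{k-1}$ and $\beta_ku_k^Td_{k-1}=\|d_k\|+u_k^Tg_k$ are positive. So in either case $\beta_k\ge0$ for all large $k$. Lemma 3.2, with $p_k=-g_k$ and $q=\frac1{2b}$, shows that $\{d_k\}$ is bounded. This is a contradiction. $\blacksquare$

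The definition of Property(\*) in [1] is printed with $s_k$ in place of $s_{k-1}$. That version is also covered: it gives $\beta_ke^{-K\|s_k\|}\le q$, and the recursion (8) then holds for $V(x_{k+1},d_k)=e^{-K\|s_k\|}V(x_k,d_k)$.

Formula (5) entered only through sufficient descent, and Lemma 3.1 uses only the weak Wolfe conditions. The same argument therefore proves the Gilbert–Nocedal theorem described in Section 1.

## 4- A counterexample and discussion

The abstract of [1] announces convergence without mentioning conditions, and [1, Lemma 3.5] asserts that (5) has Property(\*) when $L>1$. The next result shows that the unconditional statement is false.

**Theorem 4.1.** For any admissible $\delta$ and $\sigma$, there are a uniformly convex quadratic, whose gradient has least Lipschitz constant $L=2$, and a run of Algorithm 1 on it such that $\beta_k>0$ for all $k\ge2$, $\{\mu_k\}$ is bounded, and $\inf_k\|g_k\|>0$.

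**Proof.** Let $\varepsilon=\sigma/15$ and

$$f(\xi,\eta,\zeta)=\frac\varepsilon2\big(\xi^2+(\eta-\xi)^2\big)+\zeta^2,\qquad x_1=(1,3,0).$$

Take each $\alpha_k$ to be $1-\sigma$ times the exact minimizing step. Then

$$g_{k+1}^Td_k=\sigma g_k^Td_k,\qquad f(x_{k+1})-f(x_k)=\tfrac{1+\sigma}2\alpha_kg_k^Td_k.$$

So (3) and (4) hold, and $\rho_k=-\sigma$.

The run stays in the plane $\zeta=0$, on which the Hessian has eigenvalues $\varepsilon(3\pm\sqrt5)/2\in[\varepsilon/3,3\varepsilon]$. Hence $5/\sigma\le\mu_k\le45/\sigma$, and (6) gives $\beta_k\ge\sigma\mu_k\ge5$.

On $\Phi$ we have $\xi^2+(\eta-\xi)^2\le5$, so

$$|\partial f/\partial\xi|=\varepsilon|\xi-(\eta-\xi)|\le\sqrt{10}\,\varepsilon<4\varepsilon.$$

The first coordinate of $d_1$ equals $\varepsilon$. If the first coordinate of $d_{k-1}$ is at least $\varepsilon$, then that of $d_k$ is at least $-4\varepsilon+5\varepsilon=\varepsilon$. So the first coordinate of $x_k$ never falls below $1$, and $\|g_k\|\ge\frac\varepsilon3\|x_k\|\ge\frac\varepsilon3$. $\blacksquare$

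By Theorem 3.2, this run lacks Property(\*), so that hypothesis can be neither deleted nor derived from the others.

The remaining premise of [1, Lemma 3.5] is that

$$\|g_k\|^2-\tfrac1L|g_k^Tg_{k-1}|\le L\big|\|g_k\|^2-|g_k^Tg_{k-1}|\big|\quad\text{whenever }N_k>0.$$

It holds in the example because $L=2$ and $\mu_k>2$. Thus, for formula (5), that lemma is false as stated. So is [1, Theorem 3.3] on uniformly convex functions. The example works unchanged with $N_k$ replaced by $0$, which is the setting of [1, Theorem 3.7].

## 5- Application to convergence without Property(\*)

The example depends on $\sigma\mu_k$ being large. When this is excluded, a rescaling of $d_k$ takes the place of Property(\*). Dividing $d_k$ by $a_k$ goes back to Dai and Yuan [8], and a rescaled form of Property(\*) appears in Dai [9].

**Theorem 5.1.** Let Assumption 1 hold, let $\sigma<\frac12$, and suppose that $\mu_k\le E<(1-\sigma)/\sigma$ for all $k$. If $f$ is uniformly convex, or if $\beta_k\ge0$ for all large $k$, then Algorithm 1 satisfies $\liminf_{k\to\infty}\|g_k\|=0$.

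**Proof.** Suppose (7) holds. Put $G_k=\|g_k\|^2$, $\kappa=\sigma/(1-\sigma)<1$, and

$$w_k=\min\Big\{a_k,\frac{G_k}{1-\sigma}\Big\},\qquad z_k=|\beta_k|w_{k-1},\qquad R_k=N_k+\kappa\mu_kG_{k-1}.$$

Then $G_k/2\le w_k\le2G_k$, and (6) gives

$$(1-|\rho_k|)z_k\le R_k.\tag{9}$$

In particular, $z_k/w_k$ is bounded. We show that it is bounded away from $1$ after short steps.

Let $2\tau=\min\{(1-\kappa)/L,\ 1-\kappa E\}>0$. Replace $g_{k-1}$ by $g_k$ in $R_k$, keeping $\mu_k$ fixed. Since $1/L\le\mu_k\le E$, the result is

$$G_k\max\{1-(1-\kappa)\mu_k,\ \kappa\mu_k\}\le(1-2\tau)G_k.$$

The replacement changes $R_k$ by at most $3\bar\gamma\mu_k\|y_{k-1}\|=3\bar\gamma\|s_{k-1}\|$. Hence $G_k-R_k\ge\tau G_k$ whenever $\|s_{k-1}\|\le\lambda:=\tau\gamma^2/(3\bar\gamma)$.

Fix such a $k$. By (9), $G_k/(1-\sigma)-z_k\ge\tau G_k$. The same lower bound holds for $a_k-z_k$, as two cases show.

**Case 1:** $\beta_k\rho_k\le0$. Then $a_k\ge G_k+|\rho_k|z_k$ by (6), so $a_k-z_k\ge G_k-R_k$ by (9).

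**Case 2:** $\beta_k\rho_k>0$. Both factors are positive, because $\rho_k<0$ forces $\beta_k>0$ in (6). Therefore

$$a_k-z_k\ge G_k-(1+\rho_k)\beta_ka_{k-1}\ge G_k-N_k\ge G_k-R_k.$$

Thus $w_k-z_k\ge\tau G_k\ge\tau w_k/2$, that is, $z_k/w_k\le q:=1-\tau/2$.

The vectors $\tilde d_k=d_k/w_k$ satisfy

$$\tilde d_k=-\frac{g_k}{w_k}+\tilde\beta_k\tilde d_{k-1},\qquad\tilde\beta_k=\frac{\beta_kw_{k-1}}{w_k},\qquad|\tilde\beta_k|=\frac{z_k}{w_k}.$$

If $\beta_k\ge0$ for large $k$, they are bounded by Lemma 3.2. If $f$ is uniformly convex with modulus $\varpi$, then

$$\varpi\|s_k\|^2\le s_k^Ty_k\le2\alpha_ka_k\le\tfrac2\delta\big(f(x_k)-f(x_{k+1})\big)\to0.$$

In that case $\|\tilde d_k\|\le q\|\tilde d_{k-1}\|+2/\gamma$ for large $k$, so they are again bounded. Either way $\{d_k\}$ is bounded, contrary to Lemma 3.1. $\blacksquare$

For uniformly convex $f$ we have $\mu_k\le1/\varpi$. The conclusion of [1, Theorem 3.3] therefore holds whenever $\sigma<\min\{\frac12,\frac{\varpi}{1+\varpi}\}$.

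## 6- Conclusions

The convergence theorem of [1] for general functions follows from sufficient descent, the standard Wolfe decrease estimate and the single recursion (8). The same recursion proves the theorem of Gilbert and Nocedal on which it was modelled. Without Property(\*), the AZHS method can fail even on a convex quadratic. For $\sigma<\frac12$, the bound $\sup_k\mu_k<(1-\sigma)/\sigma$ can be assumed in its place.
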